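\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref,cleveref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{question}[theorem]{Question}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\def\RR{{\mathbb R}}
\def\EE{{\mathbb E}}
\def\cD{{\mathcal D}}
\def\cE{{\mathcal E}}
\def\cS{{\mathcal S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\mst}{mst}
\DeclareMathOperator{\depth}{depth}
\DeclareMathOperator{\conv}{conv}

\title{A Dimension Threshold for Query-Driven Partition Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fotakis, Kalavas and Psarros showed how to turn a near-linear sample of queries into a partition tree whose expected visiting number is within a factor $O(\log n)$ of the best possible for the query distribution. We determine, for halfspaces and balls in every fixed dimension, whether this logarithm is needed. For halfspaces in $\RR^3$ and disks in the plane it is not: a near-linear sample and polynomial time give ratio $O(\log\log n)$, for every pointset and every distribution. The resulting tree supports exact queries in $O(n\log n)$ space. One dimension higher, the logarithm is essentially unavoidable. Under the randomized Satisfiability Hypothesis, no polynomial-time algorithm achieves ratio $(\log n)^{1-\eps}$ for halfspaces in $\RR^4$, unit balls in $\RR^3$, or axis-parallel rectangles in the plane, even if it knows the distribution. For arbitrary ranges we also give a trade-off between the ratio and the preprocessing time.
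\end{abstract}

\section{Introduction}
A partition tree stores a set $P$ of $n$ points as a hierarchy of subsets. A range query starts at the root and descends into the children of every subset that it contains only in part. The number of nodes it reaches is its \emph{visiting number}. For halfspaces in $\RR^d$, $d\geq2$, the worst case is well understood, and is of order $n^{1-1/d}$~\cite{CW89,Cha12}. For a particular dataset and a particular distribution of queries, the best tree may be far better than that.

Fotakis, Kalavas and Psarros~\cite{FKP25} asked how closely an algorithm that sees only a sample of queries can approach this best tree. They compute a minimum spanning tree of $P$, where the length of an edge is the number of sampled queries that separate its endpoints, and convert it to a balanced partition tree. The conversion loses a factor $O(\log n)$. Their method makes no use of the geometry of the ranges. This leaves open whether geometry can remove the loss, and whether the loss is ever necessary.

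\subsection{Related work}
The closest work is~\cite{FKP25}, which builds on the relation between spanning trees and partition trees found by Chazelle and Welzl~\cite{CW89}. Kalavas and Psarros~\cite{KP26} follow the same route for approximate spherical range counting. We know of no published ratio better than $O(\log n)$ for disks or three-dimensional halfspaces under arbitrary distributions, and of no published inapproximability result for geometric ranges.

Distribution-sensitive structures are known for two-sided orthogonal counting~\cite{DHM12}, and for other problems with logarithmic worst-case search time~\cite{ABC17}. Khanna, Padaki and Waingarten~\cite{KPW26} learn partition trees for nearest neighbor search, which has a different objective. Eppstein~\cite{Epp09} approximates the hierarchy of a planar pointset with least total convex hull perimeter. This corresponds to one particular distribution of halfplanes. Ghosh et al.~\cite{GGGK15} prove NP-hardness and an $O(\log n)$ ratio for the related problem of merging sets with least total union size. The sources of our tools are credited where they are used.

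\subsection{Our results}
\begin{question}
For which ranges can an efficient query-driven algorithm avoid losing a logarithmic factor against the best partition tree?
\end{question}

Write $\OPT$ for the least expected visiting number of a partition tree on $P$. Our first result reduces the loss exponentially.

\begin{theorem}[Informal version of \Cref{thm:three}]
For halfspaces in $\RR^3$ or disks in $\RR^2$, and any query distribution, $O(n\log^2n)$ sampled queries suffice to build in polynomial time, with high probability, a partition tree with expected visiting number $O(\log\log n)\cdot\OPT$.
\end{theorem}

The cells of a growing random arrangement of queries give nested partitions of $P$ whose total stabbing probability is $O(\OPT)$. They do not yet give a good tree, since a cell can have very many subcells. We cut large cells along planar separators of their convex hulls. Such a cut is harmless only over a limited number of scales, so we recurse on the $O(\log n)$ scales, halving their range each time. Each level of this recursion adds $O(\OPT)$ to the cost.

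Our second result shows that these are the last dimensions in which such an improvement is possible.

\begin{theorem}[Informal version of \Cref{thm:hard}]
Under the randomized Satisfiability Hypothesis, no polynomial-time algorithm achieves ratio $(\log n)^{1-\eps}$, for any fixed $\eps>0$, for halfspaces in $\RR^4$, unit balls in $\RR^3$, or axis-parallel rectangles in $\RR^2$.
\end{theorem}

Define the \emph{exponent} of a family of ranges as the infimum of those $\alpha\geq0$ for which ratio $O(\log^\alpha n)$ is achievable in polynomial time. Together with~\cite{FKP25}, and under the hypothesis, the two theorems determine the exponent in every fixed dimension $d$.
\begin{center}
\begin{tabular}{l|c|c}
Ranges in $\RR^d$ & exponent $0$ & exponent $1$\\ \hline
halfspaces & $d\leq3$ & $d\geq4$\\
balls, of fixed or arbitrary radius & $d\leq2$ & $d\geq3$
\end{tabular}
\end{center}
We do not know whether a constant ratio is possible for halfspaces in $\RR^3$, and we have not optimized the polynomial preprocessing time.

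\Cref{sec:prel} fixes notation. \Cref{sec:three} gives the algorithm, and \Cref{sec:hard} the lower bound. \Cref{sec:trade} gives a time--ratio trade-off for arbitrary ranges, which also shows why the lower bound is unlikely to have an NP-hardness proof.

\section{Preliminaries}\label{sec:prel}
Logarithms are binary, coordinates are rational, and $n=|P|$ is sufficiently large. The leaves of a partition tree $T$ are the points of $P$, and $P_v$ is the set of leaves below the node $v$. A range $q$ \emph{stabs} $S$ if both $S\cap q$ and $S\setminus q$ are nonempty. The visiting number $\zeta(T,q)$ counts the root and the children of all nodes $v$ for which $q$ stabs $P_v$. For a query distribution $\cD_Q$, put
\[
\OPT=\min_T\EE_{q\sim\cD_Q}[\zeta(T,q)],\qquad f(S)=\Pr_{q\sim\cD_Q}[q\text{ stabs }S],\qquad d_Q(x,y)=f(\{x,y\}).
\]
The function $f$ is monotone and $d_Q$ is a pseudometric. Distances, diameters and the minimum spanning tree weight $\mst(S)$ refer to $d_Q$, unless called Euclidean.

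For a binary tree let $\cost(T)=\sum_vf(P_v)$, so that $\EE[\zeta(T,q)]=1+2\cost(T)$. Let $T^*$ be a binary tree of least cost. A node with $k$ children can be replaced by $k-1$ binary nodes, and hence
\[
1+\cost(T^*)\leq\OPT\leq1+2\cost(T^*).
\]

If $x_i\in S_i$ for $i=1,\dots,k$, a range that stabs $\bigcup_iS_i$ stabs $\{x_1,\dots,x_k\}$ or some $S_i$. Therefore, if $T$ is obtained from a tree $T_0$ on $x_1,\dots,x_k$ by \emph{substituting} a tree $T_i$ on $S_i$ for each leaf $x_i$, then
\begin{equation}\label{eq:subst}
\cost(T)\leq\cost(T_0)+\sum_i\cost(T_i)+\sum_i\depth_{T_0}(x_i)\,f(S_i).
\end{equation}

The next lemma is a weighted form of the construction in~\cite{CW89}.
\begin{lemma}\label{lem:path}
Given a set $S$ with nonnegative weights $w$, we can compute in polynomial time a binary tree on $S$ of cost at most $2(3+\log|S|)\mst(S)$, in which each $x$ has depth at most $3+\log|S|$, and also at most $3+\log(w(S)/w(x))$ if $w(x)>0$.
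\end{lemma}
\begin{proof}
We may assume $w(S)>0$. Order $S$ along a path of length at most $2\mst(S)$. For positive weights $w'$, Gilbert and Moore~\cite{GM59} give a binary tree with this leaf order and $\depth(x)\leq2+\log(w'(S)/w'(x))$. Use $w'(x)=w(x)+w(S)/|S|$. The nodes of one depth are disjoint subpaths, and the value of $f$ on a subpath is at most its length.
\end{proof}

All trees that we construct have depth $O(\log n)$. The following lemma, proved in \Cref{app:sample}, thus lets us replace the unknown $\cD_Q$ by the uniform distribution on a sample.
\begin{lemma}\label{lem:sample}
Draw $m=\Theta(n(\log^2n+\log(1/\delta)))$ independent queries from $\cD_Q$, and let hats refer to the uniform distribution on them. With probability at least $1-\delta$, we have $\widehat{\OPT}\leq2\OPT$, and every binary tree $T$ of depth $O(\log n)$ satisfies $\cost(T)\leq2\,\widehat{\cost}(T)+O(1)$.
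\end{lemma}

\section{Halfspaces in Three Dimensions}\label{sec:three}
\begin{theorem}\label{thm:three}
Let $P$ be a set of $n$ points in $\RR^3$ and let $\cD_Q$ be any distribution over halfspaces. Given $O(n(\log^2n+\log(1/\delta)))$ independent queries from $\cD_Q$, we can compute in polynomial time a binary partition tree $T$ of depth $O(\log n)$ such that, with probability at least $1-\delta$,
\[
\EE_{q\sim\cD_Q}[\zeta(T,q)]=O(\log\log n)\cdot\OPT.
\]
The same holds for points and disks in the plane.
\end{theorem}
Disks become halfspaces under the lifting $x\mapsto(x,\|x\|^2)$. By \Cref{lem:sample}, we assume from now on that $\cD_Q$ is uniform on a known list of halfspaces, so further draws from it are free. After shifting the bounding planes slightly and perturbing the points, no point lies on a plane and no four points are coplanar. No incidence changes.

\subsection{Random arrangements}
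A sequence of queries partitions a set $S$ into \emph{classes}: two points are in the same class if no query separates them. Let $K_S(r)$ be the expected number of classes for $r$ independent queries. One more query splits a class $c$ with probability $f(c)$, so
\[
F_S(r):=K_S(r+1)-K_S(r)=\EE\Big[\sum_{\text{classes }c}f(c)\Big].
\]
Put $h_j=2^{-j}K_P(2^j)$ and $H=\sum_{j\geq0}h_j$. This is the lower bound against which we compete.

\begin{lemma}\label{lem:lower}
$H\leq2e\cdot\OPT$.
\end{lemma}
\begin{proof}
The maximal nodes of $T^*$ with $f(P_v)\leq2^{-j}$ partition $P$, and their number is $1+|\{v:f(P_v)>2^{-j}\}|$. Such a node is split by $2^j$ queries into at most $2^X$ classes, where $X$ counts the queries that stab it. We have $\EE[2^X]\leq(1+2^{-j})^{2^j}\leq e$. Hence
\[
H\leq e\sum_{j\geq0}2^{-j}\big(1+|\{v:f(P_v)>2^{-j}\}|\big)\leq e\,(2+2\cost(T^*)).\qedhere
\]
\end{proof}

The next two estimates follow from Haussler's packing argument~\cite{Hau95}. They are proved in \Cref{app:pack}.
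\begin{lemma}\label{lem:pack}
Let $S\subseteq P$ have diameter at most $D$. For all integers $r\geq0$ and $R\geq1$,
\[
F_S(r)\leq\frac{3K_S(r+1)}{r+1},\qquad
\mst(S)\leq\frac{24|S|}{R}+48\sum_{u=0}^{R-1}\min\Big\{D,\frac1{u+1}\Big\}F_S(u).
\]
\end{lemma}

\subsection{Fences}
This is the step that needs dimension three. Planar separators have been combined with random sampling of halfspaces before; see, e.g.,~\cite{CH21}.

\begin{lemma}\label{lem:fence}
Given $S\subseteq P$ with $|S|\geq4$, and $\rho\geq1$, we can compute a partition of $S$ into \emph{parts}, and $O(|S|/\sqrt\rho)$ triangles with vertices in $S$, called \emph{fences}, with the following properties.
\begin{enumerate}
\item Each part is covered by at most $\rho$ tetrahedra with vertices in $S$. The number of parts is at most one more than the number of fences.
\item A convex set $C$ that meets $k$ fences meets at most $1+2k$ parts.
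\item Let $C$ be convex, let $q$ be a query, and let $k$ fences meet both $C$ and the plane $\partial q$. Then $q$ stabs $S'\cap C$ for at most $1+2k$ parts $S'$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a vertex $o$ of $\conv S$. Triangulate $\conv S$ by joining $o$ to each facet that does not contain it. The dual graph of this triangulation is a connected subgraph of the dual graph of the polytope. It is planar, has at most $2|S|$ vertices, and has maximum degree at most three. By the recursive planar separator theorem~\cite{LT80}, we can delete $O(|S|/\sqrt\rho)$ edges so that every component has at most $\rho$ vertices. The fences are the triangles dual to the deleted edges; each has $o$ as a vertex. Call the union of the closed tetrahedra of a component a \emph{region}, and assign each point of $S$ to one region containing it. This gives the parts and property~1.

Suppose $C$ meets at least two regions. Since $C\cap\conv S$ is connected, each of these regions shares a point $p\in C$ with another region. The tetrahedra containing $p$ are connected through common triangles, all of which contain $p$. So each region met by $C$ is bounded by a fence met by $C$. A fence bounds at most two regions, which gives property~2.

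For property~3, let $q'$ be the open side of $\partial q$ that does not contain $o$. Every part in question meets $C\cap q'$. A fence that meets $C\cap q'$ also contains $o$, and therefore meets $\partial q$. Apply property~2 to $C\cap q'$.
\end{proof}

\subsection{Building the tree}
Let $L$ be the least power of two with $L\geq2\log n$. Draw independent queries $q_1,\dots,q_{2^{2L}}$. Let $A_j$ consist of the first $2^j-1$ of them for $j\geq1$, and let $A_j$ be empty for $j\leq0$. Let $\Pi_j$ be the partition of $P$ into classes by $A_j$.

Set $\lambda=c\log n\geq L$ for a large constant $c$. By Chernoff and union bounds, with probability at least $1/2$ the following hold for all $x,y\in P$ and $j\leq2L$.
\begin{itemize}
\item[(G1)] If $x$ and $y$ lie in one class of $\Pi_j$, then $d_Q(x,y)\leq\lambda2^{-j}$.
\item[(G2)] At most $2^{j+1}d_Q(x,y)+\lambda$ queries of $A_j$ separate $x$ from $y$.
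\end{itemize}
We redraw the queries until this is the case.

Let $\ell_0=\Theta(\log\log n)$ be the least power of two with $2^{\ell_0}\geq100\lambda$. Choose $\sigma\in\{0,\dots,L-1\}$ uniformly and independently. Bisect the interval $[-\sigma,2L-\sigma]$ repeatedly until the pieces have length $\ell_0$. We call all intervals that occur \emph{windows}; there are at most $4L$ of them. For a window $I=[a_I,b_I]$ put $\ell_I=b_I-a_I$ and $B_I=2^{\ell_I}$. We drop the subscript when $I$ is clear. A fixed $j\geq1$ is the left endpoint of a window of length $\ell$ with probability at most $1/\ell$.

A set \emph{fits} $[a,b]$ if it lies in one class of $\Pi_a$ and has at most one point in each class of $\Pi_b$. By (G1) and (G2), two points of such a set have distance at most $\lambda2^{-a}$, and at most $3\lambda B$ queries of $A_b$ separate them. Hence every triangle or tetrahedron $\tau$ with vertices in the set satisfies
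\begin{equation}\label{eq:simplex}
\Pr_q[\partial q\text{ meets }\tau]\leq B2^{-a}/30,\qquad|\{q\in A_b:\partial q\text{ meets }\tau\}|\leq B^2/10.
\end{equation}
Since $k$ planes form at most $(k+1)^3$ cells, $\tau$ contains at most $B^6$ points of the set.

\medskip\noindent
\textbf{Procedure} $\textsc{Build}(S,I,w)$. The \emph{input} $S$ fits the window $I=[a,b]$ and has positive weights $w$.
\begin{enumerate}
\item \emph{Divide.} If $|S|>B^{26}$, divide $S$ into parts by \Cref{lem:fence} with $\rho=B^{20}$. Otherwise $S$ is the only part.
\item \emph{Build a tree on each part $S'$.}
\begin{enumerate}
\item If $\ell=\ell_0$, use \Cref{lem:path}.
\item Otherwise let $\mu=(a+b)/2$. Pick a point $x_c$ from each class $c$ of $S'$ under $A_\mu$, and let $X$ be the set of these points. Put $w'(x_c)=w(c)+w(S')/|X|$. In the tree $\textsc{Build}(X,[a,\mu],w')$, substitute $\textsc{Build}(c,[\mu,b],w)$ for each $x_c$.
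\end{enumerate}
\item \emph{Join.} Pick a point from each part $S'$ and give it weight $w(S')$. Apply \Cref{lem:path} to these points, and substitute the trees of Step~2.
\end{enumerate}

We call $\textsc{Build}$ on the root window, with one point of unit weight from each class of $\Pi_{2L-\sigma}$. We then substitute a balanced tree on each of these classes.

The inputs of any one window are disjoint subsets of $P$, so the running time is polynomial. Every part has at most $B^{26}$ points, and so every input below the root has at most $B^{52}$. If $a\leq0$, then $|S|\leq|\Pi_b|\leq B^3$, and no division takes place.

\begin{lemma}\label{lem:depth}
In $\textsc{Build}(S,I,w)$, each $x$ has depth at most $\log(w(S)/w(x))+10\ell/\ell_0-4$. In particular, the tree on $X$ in Step~2(b) has depth $O(\ell)$, and the final tree has depth $O(\log n)$.
\end{lemma}
\begin{proof}
Step~3 contributes at most $3+\log(w(S)/w(S'))$. Step~2(a) contributes at most $3+\log(w(S')/w(x))$. By induction, Step~2(b) contributes at most
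\[
\log\frac{2w(S')}{w(c)}+\log\frac{w(c)}{w(x)}+2\Big(\frac{5\ell}{\ell_0}-4\Big).
\]
Adding gives the bound in both cases. For the tree on $X$, use $w'(X)/w'(x_c)\leq2|X|\leq2B^{26}$.
\end{proof}

\subsection{Bounding the cost}
We first show that the fences do little harm. Let $\varphi_I$ be the total number of fences made in window $I$, and let $n_I$ be the total size of its inputs. Put
\[
Z=\sum_{j=1}^{2L}2^{-j}|\Pi_j|,\qquad
\Phi_a(u)=\sum_{c\in\Pi_a}F_c(u),\qquad
W=2\sum_I\varphi_IB_I^62^{-b_I}.
\]

\begin{lemma}\label{lem:damage}
Let $J=[a,b]$ be a window, and let $\cS$ be the family of all its inputs or the family of all its parts. For $0\leq u\leq2^b$,
\[
2^{-b}n_J\leq2^{-b}|\Pi_b|+W,\qquad\sum_{S\in\cS}F_S(u)\leq\Phi_a(u)+W.
\]
Moreover, $W\leq Z/L^2$.
\end{lemma}
\begin{proof}
Consider the fences of the windows $I\supseteq J$. Let $C$ be a convex set inside one cell of the arrangement of $A_a$, and let $q$ be a query. With brackets denoting indicators, we claim that
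\begin{align}
|\{S\in\cS:S\cap C\neq\emptyset\}|&\leq[P\cap C\neq\emptyset]+2\,|\{\text{fences meeting }C\}|,\label{eq:c1}\\
|\{S\in\cS:q\text{ stabs }S\cap C\}|&\leq[q\text{ stabs }P\cap C]+2\,|\{\text{fences meeting }C\text{ and }\partial q\}|.\label{eq:c2}
\end{align}
Follow the two counts from the root window down to $J$. Initially there is a single subset of $P$. A division increases them by at most twice the number of its relevant fences, by \Cref{lem:fence}. Passing to a left half replaces each part by a subset. Passing to a right half splits the parts by $A_\mu$ for some $\mu\leq a$, and $C$ meets at most one of the resulting classes of each part. This proves the claim.

Sum \eqref{eq:c1} over the cells of the arrangement of $A_b$. A triangle met by $k$ planes meets at most $(k+1)^2$ cells, so \eqref{eq:simplex} gives $n_J\leq|\Pi_b|+2\sum_{I\supseteq J}\varphi_IB_I^4$. The first inequality follows from $2^{-b}\leq2^{-a_I}=B_I2^{-b_I}$.

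Next draw $u$ fresh queries and one further query $q$. Sum \eqref{eq:c2} over the cells of the arrangement of $A_a$ together with the $u$ fresh queries, and take expectations. The left side becomes $\sum_SF_S(u)$, and the indicators contribute $\Phi_a(u)$. By \eqref{eq:simplex}, a fence of $I$ is met by $k\leq B_I^2/10+Y$ planes of this arrangement, where $Y$ is binomial with mean at most $B_I^2/30$. So it meets at most $\EE[(k+1)^2]\leq B_I^4$ cells in expectation. Independently, it meets $\partial q$ with probability at most $B_I^22^{-b_I}$. This gives the second inequality.

Finally, $\varphi_I=O(n_IB_I^{-10})$, with $\varphi_I=0$ when $a_I\leq0$, and $B_I\geq L$. By the first inequality,
\[
W=O\Big(\sum_{I:a_I>0}B_I^{-4}2^{-b_I}n_I\Big)=O(L^{-3})\,(Z+W).
\]
For large $n$ this implies $W\leq Z/L^2$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:three}]
We unroll the recursion with \eqref{eq:subst}, using \Cref{lem:depth,lem:damage} and $f(S)=F_S(0)$. There are four contributions.

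\emph{Step 3} costs nothing in a window with $a\leq0$. In any other window $I$, the spanning trees on the chosen points have total weight at most $\varphi_I\lambda2^{-a}\leq W$, and the depth is $O(\ell)$. The cost is $O(\ell)(\Phi_a(0)+W)$.

\emph{Step 2(b)} costs nothing if $\mu\leq0$, since $X$ is then a single point. Otherwise the substituted sets are the inputs of the window $[\mu,b]$. The cost is $O(\ell)(\Phi_\mu(0)+W)$, and we charge it to that window.

\emph{Step 2(a)} involves only singletons if $b\leq0$. Otherwise put $\omega_a(u)=\min\{\lambda2^{-a},1/(u+1)\}$ and note that $\sum_{u<2^b}\omega_a(u)=O(\ell_0)$. By \Cref{lem:path}, and \Cref{lem:pack} with $R=2^b$, the cost in the window is
\[
O(\ell_0)\big(2^{-b}|\Pi_b|+\ell_0W+M_I\big),\qquad\text{where }M_I=\sum_{u<2^b}\omega_a(u)\Phi_a(u).
\]

\emph{The last substitution} costs $O(1)$. Indeed, by (G1), every subset $S$ of a class of $\Pi_{2L-\sigma}$ has $f(S)\leq|S|\lambda/n^2$, and the depth is $O(\log n)$.

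The terms in $W$ add up to $O(L\log L)\,W=O(Z)$. Therefore
\begin{equation}\label{eq:total}
\cost(T)=O\Big(1+\ell_0Z+\sum_{I:\,a_I>0}\ell_I\Phi_{a_I}(0)+\ell_0\sum_{I:\,\ell_I=\ell_0,\ b_I>0}M_I\Big).
\end{equation}
The right side is defined whether or not (G1) and (G2) hold. Conditioning on them at most doubles its expectation, so we now ignore the conditioning. Clearly $\EE[Z]\leq H$. Write $a^+=\max\{a,0\}$. By \Cref{lem:pack}, for $i\geq0$,
\[
\EE[\Phi_a(u)]=F_P(2^{a^+}-1+u)\leq12h_{i+2}\qquad\text{whenever }2^i\leq2^{a^+}+u\leq2^{i+2}.
\]
In particular $\EE[\Phi_a(0)]\leq12h_{a+2}$ for $a>0$. Averaging over $\sigma$, the windows of any one length contribute $O(H)$ to the first sum in \eqref{eq:total}. There are $O(\log L)$ lengths.

For $M_I$, group the values of $u$ into $[0,2^{a^+})$ and the intervals $[2^i,2^{i+1})$ with $a^+\leq i<b$. The weights $\omega_a(u)$ in the first group sum to $O(\ell_0)$ if $a>0$, and to at most $1$ if $a\leq0$. In each other group they sum to at most $1$. Thus, for fixed $\sigma$,
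\[
\EE[M_I]=O\Big([a>0]\,\ell_0h_{a+2}+\sum_{i=a^+}^{b-1}h_{i+2}\Big).
\]
Summing over the windows of length $\ell_0$ and averaging over $\sigma$ gives $O(H)$.

Hence $\EE[\cost(T)]=O(1+H\log\log n)$, which is $O(\log\log n)\cdot\OPT$ by \Cref{lem:lower}. We can evaluate costs exactly. By Markov's inequality, the best of $O(\log(1/\delta))$ independent runs has the required success probability.
\end{proof}

In these dimensions a node can also be processed quickly and without error.
\begin{corollary}
In the setting of \Cref{thm:three} we obtain a data structure of size $O(n\log n)$ that answers every range counting query exactly, in expected time $O(\OPT\cdot\log n\log\log n)$ for $q\sim\cD_Q$. Reporting takes additional time linear in the output.
\end{corollary}
\begin{proof}
At each node store $|P_v|$ and a linear-size structure for extreme-point queries on $\conv P_v$~\cite{DK90}, using the unperturbed points. Two such queries decide in $O(\log n)$ time whether $q$ contains, misses or stabs $P_v$. The depth bound gives $\sum_v|P_v|=O(n\log n)$.
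\end{proof}

\section{Hardness in Four Dimensions}\label{sec:hard}
We use the randomized form of the Satisfiability Hypothesis of Stearns and Hunt~\cite{SH90}. The hypothesis is also known as Weak ETH, and is not contradicted by the recent refutations of ETH; see~\cite{MIT26}.

\begin{hypothesis}\label{hyp}
For no $\eps>0$ is there a bounded-error randomized algorithm that decides 3SAT on formulas of length $N$ in time $O(2^{N^{1-\eps}})$.
\end{hypothesis}

\begin{theorem}\label{thm:hard}
Assume Hypothesis~\ref{hyp} and fix $\eps\in(0,1)$. No randomized polynomial-time algorithm, given $P$ and a list of at most $2n$ ranges on which $\cD_Q$ is uniform, returns with probability at least $2/3$ a partition tree with expected visiting number at most $(\log n)^{1-\eps}\OPT$. This holds for unit balls in $\RR^3$, for halfspaces in $\RR^4$, and for axis-parallel rectangles in $\RR^2$.
\end{theorem}

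Notation in this section is independent of \Cref{sec:three}. We rely on three known results.
\begin{itemize}
\item[(R1)] \emph{Quasi-linear PCPs}~\cite{Din07,PY91}. There are constants $\eta>0$ and $\Delta$ and a polynomial-time reduction from 3SAT instances of length $N$ to formulas $\psi$ with $m$ clauses, $N\leq m\leq N\log^{O(1)}N$. Each clause has three distinct variables, and each variable occurs in at most $\Delta$ clauses. Satisfiable instances stay satisfiable. Otherwise every assignment violates at least $\eta m$ clauses of $\psi$.
\item[(R2)] \emph{Counting homomorphisms}~\cite{GT04}. If $G'$ is a $g$-regular bipartite graph on $\nu$ vertices and $\Gamma$ is any graph, possibly with loops, then $\hom(G',\Gamma)\leq\hom(K_{g,g},\Gamma)^{\nu/(2g)}$.
\item[(R3)] \emph{Regular subgraphs}~\cite[Theorem 1.4]{CJMM24}. There is a constant $C$ such that, for all $g,\nu\geq3$, every $\nu$-vertex graph of average degree at least $Cg^2\log\log\nu$ has a $g$-regular subgraph.
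\end{itemize}

\subsection{From graphs to ranges}
\begin{lemma}\label{lem:embed}
For each of the three families of ranges and every bipartite graph, we can compute in polynomial time a point for each edge and a range for each vertex, so that the range of a vertex contains exactly the points of its incident edges.
\end{lemma}
\begin{proof}
Index left vertices by $i$ and right vertices by $j$. For rectangles, map the edge $ij$ to $(i,j)$ and use thin rectangles around rows and columns.

For balls we use a configuration of the kind behind the quadratic union complexity of unit balls (cf.~\cite{BD99}). Choose a rational $\theta\in(0,1)$, rational unit vectors $a_i\in\RR^2$ with $\|a_i-a_{i'}\|^2\geq2\theta$ for $i\neq i'$, and distinct rationals $z_j\in[0,\theta]$. Map the edge $ij$ to $(a_i,z_j)$. The closed unit ball centered at $(0,0,z_{j'})$ contains this point exactly when $j=j'$. Its squared Euclidean distance to $((2-\theta)a_{i'},0)$ is
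\[
(1-\theta)^2+(2-\theta)\|a_i-a_{i'}\|^2+z_j^2,
\]
which is at most $1$ exactly when $i=i'$. Lifting turns these balls into halfspaces in $\RR^4$.
\end{proof}

We identify $P$ with the $n$ edges of a bipartite graph. Let $Q\leq2n$ be the number of its non-isolated vertices, and let $\cD_Q$ be uniform on their ranges. Let $\nu(S)$ be the number of vertices touched by a nonempty edge set $S$. At most two of them touch every edge of $S$, so
\begin{equation}\label{eq:touch}
\nu(S)-2\leq Qf(S)\leq\nu(S).
\end{equation}

We will construct a graph that decomposes almost entirely into small dense pieces if $\psi$ is satisfiable, and has no small dense subgraph otherwise. We start from a graph of consistent partial assignments, as in Manurangsi~\cite{Man17}, and subsample it as in~\cite{CCK17}. For our purpose it is not enough that some edges lie in dense pieces: nearly all must. To ensure this we encode assignments in a zero-knowledge manner (cf.~\cite{KPT97}). The encoding uses additive secret sharing and Chaum's dining cryptographers protocol~\cite{Cha88}.

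\subsection{Encoding the formula}
Put $s=8\Delta+5$ and $M=s^3$. Arithmetic on bits is modulo two. Each variable $x$ is represented by $s$ bits $x_1,\dots,x_s$, its \emph{shares}, whose sum is its value.

Consider a clause on the variables $x,y,z$. Let $\tilde x_i=x_i$, except that $\tilde x_1=x_1+1$ if $x$ occurs positively. Define $\tilde y_j$ and $\tilde z_k$ likewise. For $\alpha=(i,j,k)\in[s]^3$ put $t_\alpha=\tilde x_i\tilde y_j\tilde z_k$. Then $\sum_\alpha t_\alpha=1$ exactly when the clause is violated. Give the clause its own \emph{edge bit} $e_{\alpha\beta}$ for each edge of the complete graph $K_M$ on $[s]^3$, and the $M$ \emph{checks}
\[
\sum_{\beta\neq\alpha}e_{\alpha\beta}=t_\alpha\qquad(\alpha\in[s]^3).
\]
Since $K_M$ is connected, the edge bits can be set to satisfy these checks if and only if the clause is satisfied. A check involves $w=M+2$ bits, and a bit is involved in at most $\Delta M$ checks.

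Let $\gamma=\eps/(8w+8)$ and let $r=\Theta(m^\gamma)$ be a power of two. We group the bits into blocks of size $r$. Color the variables with $2\Delta+1$ colors so that those in a common clause differ. Properly color the edges of $K_M$ with $M$ further colors. A \emph{bundle} consists of the shares of one variable, or of the edge bits of one color in one clause. Greedily pack whole bundles of a common color into blocks, and pad each block with dummy bits to size exactly $r$. There are $\ell=\Theta(m/r)$ blocks, at least $m/r$ of them hold shares, and the bits of any check lie in distinct blocks.

If $\psi$ is satisfiable, fix a satisfying assignment. The \emph{random proof} $\pi\in\{0,1\}^{\ell r}$ is uniform among the strings that represent this assignment and satisfy all checks. For each choice of shares, the number of solutions for the edge bits is the same. So the shares are uniform subject to their sums, and, given the shares, the edge bits of different clauses are independent.

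A \emph{literal} is a bit together with a value for it. A \emph{view} selects an ordered pair of literals from each block. There are $(2r)^{2\ell}$ views, and each string agrees with exactly $r^{2\ell}$ of them. A view is \emph{valid} if it contains no two opposite literals and falsifies no check all of whose bits it fixes. Let $\Gamma$ be the graph, with loops, on the valid views, in which two views are adjacent if they contain no opposite literals.

\begin{lemma}\label{lem:zk}
From $\psi$ and adjacent views $u,v$ we can compute, in time $2^{O(\ell)}m^{O(1)}$, a number $p(u,v)$ that equals $\Pr[\pi\text{ agrees with }u\text{ and }v]$ whenever $\psi$ is satisfiable.
\end{lemma}
\begin{proof}
Let $J$ be the set of bits fixed by $u$ or $v$. It has at most four bits in each block, and so at most $4M$ edge bits of any clause. Delete these edges from the clause's copy of $K_M$. Some component has at least $M/2$ vertices, as otherwise more than $M^2/4>4M$ edges were deleted. Each vertex outside it has lost at least $M/2$ edges to it, so there are at most eight such vertices.

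Fix the shares. A setting of the deleted edge bits extends to a solution of the checks if and only if, for each component $Y$, the bits on the edges leaving $Y$ sum to $\sum_{\alpha\in Y}t_\alpha$. All such settings are equally likely, because the solutions form an affine space. The equation of the large component follows from the others. Thus the conditional distribution of the deleted edge bits is a known function of at most eight of the $t_\alpha$.

It follows that the bits in $J$ can be generated from at most $4+8\Delta<s$ shares of each variable. These shares are independent and uniform, whatever the satisfying assignment. There are $O(\ell)$ of them in total, since only clauses with an edge bit in $J$ contribute. We compute $p(u,v)$ by summing over their values.
\end{proof}

Put
\[
\kappa=\frac{\eta m}{wr\Delta M(2r)^w}=\Theta\Big(\frac m{r^{w+1}}\Big),\qquad g=\Big\lceil\frac{4\ell r}\kappa\Big\rceil=\Theta(r^{w+1}).
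\]
The following count adapts the biclique count of~\cite{Man17}.

\begin{lemma}\label{lem:hom}
If $\psi$ is unsatisfiable, then $\hom(K_{g,g},\Gamma)\leq(r^{2\ell}e^{-\kappa/4})^{2g}$.
\end{lemma}
\begin{proof}
For a set $A$ of literals, let $A^*$ consist of the literals whose opposite is not in $A$. Let $V(A)$ count the valid views with all literals in $A$. If $A$ is the set of literals used on one side of a homomorphic copy of $K_{g,g}$, the other side uses only literals of $A^*$. Hence $\hom(K_{g,g},\Gamma)\leq\sum_A(V(A)V(A^*))^g$. There are $4^{\ell r}\leq e^{\kappa g/2}$ sets $A$, so it suffices to show that $V(A)V(A^*)\leq r^{4\ell}e^{-\kappa}$.

In each block, the sizes of $A$ and $A^*$ add up to $2r$. So there are at most $r^{4\ell}$ pairs consisting of a view from $A$ and a view from $A^*$. Assume there is at least one, and choose a pair uniformly. Its literals are independent.

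Call a bit \emph{decided} if $A$ contains exactly one of its literals. Every other bit has both literals in $A$, or both in $A^*$. Extend the decided values to a string. By (R1), this string falsifies at least $\eta m$ checks. Among them we can greedily select at least $\eta m/(wr\Delta M)$ that use disjoint sets of blocks.

If all bits of a selected check are decided, the view from $A$ falsifies it with probability at least $(2r)^{-w}$. Otherwise, one of the two views selects both literals of one of its bits with probability at least $(2r)^{-2}$. These events are independent for different selected checks. So both views are valid with probability at most $e^{-\kappa}$.
\end{proof}

\subsection{The reduction}
Let $k=m^4$. Form two sets $U$ and $V$ by putting each valid view into each of them independently with probability $kr^{-2\ell}$. For $h=0,\dots,\ell r$, let $E_h$ consist of the adjacent pairs $(u,v)\in U\times V$ with $2^{-h-1}<p(u,v)\leq2^{-h}$. Let $P$ be the set $E_h$ with the largest sum of $p$, regarded as the edges of a bipartite graph. The construction takes time $2^{O(m^{1-\gamma}\log m)}$. The same bound holds for $n=|P|$, and in particular $n\leq2^m$.

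\begin{lemma}\label{lem:yes}
If $\psi$ is satisfiable, then with probability $1-o(1)$ we have $n\geq2^{m/r}$ and $\OPT=O((n/Q)\log m)$.
\end{lemma}
\begin{proof}
Let $U_\pi\subseteq U$ and $V_\pi\subseteq V$ be the views that agree with $\pi$. All views that agree with $\pi$ are valid and pairwise adjacent. By Chernoff and a union bound over $2^{O(m)}$ strings, with probability $1-o(1)$ both sets have size in $[k/2,2k]$ for every possible $\pi$. Then
\[
\sum_{\text{adjacent }(u,v)\in U\times V}p(u,v)=\EE_\pi\big[|U_\pi||V_\pi|\big]\geq k^2/4.
\]
Every nonzero $p(u,v)$ is at least $2^{-\ell r}$, so the sum of $p$ over $P$ is $\Omega(k^2/m)$. A view fixes at least $m/r$ independent uniform bits of $\pi$, one in each block of shares. So $p\leq2^{-m/r}$, and $n\geq2^{m/r}$.

The values of $p$ on $P$ differ by a factor of at most two. Thus every $P'\subseteq P$ with $|P'|\geq n/m$ satisfies
\[
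\EE_\pi\big[|P'\cap(U_\pi\times V_\pi)|\big]=\sum_{(u,v)\in P'}p(u,v)=\Omega(k^2/m^2)\geq km.
\]
So $P'$ contains a \emph{group} of between $km$ and $4k^2$ edges that touches at most $4k$ vertices. Remove groups repeatedly until fewer than $n/m$ edges remain.

Build a balanced tree on each group. By \eqref{eq:touch}, these trees cost $O((n/Q)\log k)$ in total. Join the groups and the remaining edges by a balanced tree, which has depth at most $m$. Each of its levels costs at most $(4n/m+2n/m)/Q$. Since $n/Q\geq1/2$, the bound on $\OPT$ follows.
\end{proof}

\begin{lemma}\label{lem:no}
If $\psi$ is unsatisfiable, then with probability $1-o(1)$ either $n<2^{m/r}$ or $\OPT=\Omega((n/Q)\,m^{1-\eps/2}/\log m)$.
\end{lemma}
\begin{proof}
Let $t=e^{\kappa/(4g)}$. There are at most $2^\nu\nu^{g\nu/2}$ labeled $g$-regular bipartite graphs on $\nu$ vertices with marked sides. By (R2) and \Cref{lem:hom}, each has at most $(r^{2\ell}e^{-\kappa/4})^\nu$ homomorphisms to $\Gamma$. A homomorphism that is injective on each side maps the sides into $U$ and $V$ with probability $(kr^{-2\ell})^\nu$. Hence the expected number of $g$-regular subgraphs with at most $t$ vertices, among the adjacent pairs in $U\times V$, is at most
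\[
\sum_{1\leq\nu\leq t}\big(2\nu^{g/2}ke^{-\kappa/4}\big)^\nu\leq\sum_{\nu\geq1}\big(2ke^{-\kappa/8}\big)^\nu=o(1).
\]

Suppose there is no such subgraph and $n\geq2^{m/r}$. Put $\tau=\lfloor t/2\rfloor\leq n$ and $D=Cg^2\log m$. By (R3), a set $S$ of at most $\tau$ edges has $\nu(S)\geq|S|/D$. By monotonicity and \eqref{eq:touch}, every $S$ satisfies $Qf(S)\geq\min\{|S|,\tau\}/D-2$.

For $y\geq1$, the maximal nodes of $T^*$ with at most $y$ points partition $P$. So at least $n/y-1$ internal nodes have more than $y$ points. Consequently
\[
Q\cost(T^*)\geq\frac1D\int_1^\tau\Big(\frac ny-1\Big)\,\mathrm dy-2n\geq\frac{n(\ln\tau-1)}D-2n.
\]
Finally, $(\ln\tau)/D=\Omega(\kappa/(g^3\log m))=\Omega(m/(r^{4w+4}\log m))$, and $r^{4w+4}=\Theta(m^{\eps/2})$.
\end{proof}

\begin{proof}[Proof of \Cref{thm:hard}]
Suppose such an algorithm exists. Given a 3SAT instance, construct $\psi$ and $P$, and reject if $n<2^{m/r}$. Otherwise realize the graph by \Cref{lem:embed}, run the algorithm, and compute the expected visiting number of its tree. Accept if this number is at most $(n/Q)m^{1-3\eps/4}$.

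If $\psi$ is satisfiable, then by \Cref{lem:yes} the number is $O((n/Q)m^{1-\eps}\log m)$ with probability at least $2/3-o(1)$, and we accept. If not, we reject with probability $1-o(1)$ by \Cref{lem:no}. The running time is $2^{O(m^{1-\gamma}\log m)}=O(2^{N^{1-\gamma/2}})$, contradicting Hypothesis~\ref{hyp}.
\end{proof}

\section{A Trade-off for Arbitrary Ranges}\label{sec:trade}
\begin{theorem}\label{thm:trade}
Consider any range space with polynomial-time membership tests, and an integer $2\leq\ell\leq\sqrt{\log n}$. From the sample of \Cref{lem:sample} we can compute, in time $n^{O(2^\ell)}m^{O(1)}$, a partition tree whose expected visiting number is $O(\frac{\log\ell}\ell\log n)\cdot\OPT$ with probability at least $1-\delta$. For an explicitly given distribution the algorithm is deterministic.
\end{theorem}

For constant $\ell$, this gives ratio $\eps\log n$ in polynomial time for every fixed $\eps>0$. For $\ell=\lfloor\sqrt{\log n}\rfloor$, it gives ratio $O(\sqrt{\log n}\log\log n)$ in time $2^{n^{o(1)}}$. So if achieving ratio $(\log n)^{2/3}$ were NP-hard under polynomial-time reductions, all of NP would have $2^{n^{o(1)}}$-time algorithms. Under Hypothesis~\ref{hyp}, this task is therefore neither polynomial-time solvable nor NP-hard.

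The proof borrows two ideas from Steiner trees: the decomposition of Borchers and Du~\cite{BD97} and the relative greedy algorithm of Zelikovsky~\cite{Zel96}. As before, we may assume that $\cD_Q$ is known. Put $L=\log n$. A \emph{hyperedge} is a set $e\subseteq P$ with $2\leq|e|\leq2^\ell$. Its \emph{price} is $\ell\mst(e)+Lf(e)$.

\begin{lemma}\label{lem:hyper}
If a hyperedge $e_0$ and a family $\cE$ of total price $W$ form a connected hypergraph on $P$, we can compute a binary tree of depth $O(\log n)$ and cost $O(\ell\mst(e_0)+W)$.
\end{lemma}
\begin{proof}
Insert the hyperedges one at a time, starting with $e_0$. From each, keep only one point per current component, and discard it if a single point remains. This makes the point--hyperedge incidence graph a tree, and at most doubles each price.

Consider such a hypertree with $k\geq1$ hyperedges. Take a centroid of its incidence tree, where only hyperedges have weight. If the centroid is a hyperedge $e$, remove it; this leaves one hypertree for each point of $e$. If it is a point, split it into one copy for each incident hyperedge. In both cases the resulting hypertrees have $k_i\leq k/2$ hyperedges. Apply \Cref{lem:path}, with weights $k_i$, to the points of $e$ or to the copies, and substitute recursively built trees. At the very first step, remove $e_0$ instead of a centroid.

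Removing $e$ costs $O(\ell\mst(e))$, and copies of a point are at distance zero. It remains to bound the last sum in \eqref{eq:subst}. The value of $f$ on a hypertree is at most the sum of its values on the hyperedges. A hypertree is substituted at depth at most $3+\ell$ in the first step or if $k_i=0$. Otherwise the depth is at most $3+\log(k/k_i)\leq4\log(k/k_i)$. These depths telescope, so the total depth is $O(L)$, and each $e\in\cE$ is charged $O(L)f(e)$. Deleting duplicate leaves increases neither cost nor depth.
\end{proof}

\begin{proof}[Proof of \Cref{thm:trade}]
Let $x_v$ be the leftmost leaf below the node $v$ of $T^*$. For $i\in\{1,\dots,\ell\}$, mark the root, the leaves, and the nodes of depth congruent to $i$ modulo $\ell$. For each marked internal node $v$, let $e_v$ consist of the points $x_u$ of its nearest marked proper descendants $u$. These hyperedges connect $P$.

Joining the leftmost leaves of the two children of every internal node gives a spanning tree of each $e_v$. Hence $\mst(P)\leq\sum_v\mst(e_v)\leq\OPT$. For some $i$, the values $f(e_v)\leq f(P_v)$ at the non-root nodes sum to at most $\OPT/\ell$. The family $\cE^*$ of these non-root hyperedges then has price at most $W^*=2(L/\ell)\OPT$. We try every candidate for the root hyperedge $e_0$ and keep the best outcome.

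For a family $\cE$, let $g(\cE)$ be the minimum spanning tree weight of $P$ after contracting $e_0$ and all members of $\cE$. This is the integral over $t\geq0$ of the number of components, minus one, of the contracted graph of pairs at distance at most $t$. The rank function of a graphic matroid is submodular, and $g(\cE\cup\cE^*)=0$. Therefore
\[
g(\cE)\leq\sum_{e\in\cE^*}\big(g(\cE)-g(\cE\cup\{e\})\big).
\]

Starting from $\cE=\emptyset$, repeatedly add the hyperedge with the least price per unit decrease of $g$, until $g(\cE)\leq g(\emptyset)/\ell$. By the last inequality, a step that lowers the value from $g$ to $g'$ has price at most $W^*(g-g')/g$. The steps before the last have total price at most $W^*\ln\ell$, and the last has price at most $W^*$. Now add the edges of the remaining minimum spanning tree as hyperedges of size two. Their price is at most $2Lg(\emptyset)/\ell\leq W^*$. Since also $\ell\mst(e_0)\leq W^*$, \Cref{lem:hyper} completes the proof.
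\end{proof}

\appendix
\section{Proof of Lemma~\ref{lem:sample}}\label{app:sample}
By Chernoff, $\hat f(S)<f(S)/2$ has probability at most $e^{-mf(S)/8}$. There are at most $n^k$ sets of size $k$. So, with probability at least $1-\delta/2$, all $S\subseteq P$ satisfy
\[
f(S)\leq2\hat f(S)+\frac{8(|S|\ln n+\ln(2n/\delta))}m.
\]
Sum this over the internal nodes of $T$, using $\sum_v|P_v|=O(n\log n)$.

For the other claim, fix an optimal tree, which we may take to have fewer than $2n$ nodes. Its visiting number lies in $[1,2n]$. By Chernoff, the sample mean of this number exceeds $2\OPT$ with probability at most $e^{-m/(6n)}\leq\delta/2$.\qed

\section{Proof of Lemma~\ref{lem:pack}}\label{app:pack}
Draw $r+1$ queries and represent each class of a set $Y\subseteq P$ by its membership vector in $\{0,1\}^{r+1}$. Join two vectors if they differ in exactly one coordinate. Four planes form at most $15$ cells, so these vectors have VC dimension at most three. By~\cite{Hau95}, the edges can therefore be oriented with out-degree at most three. The edges in the last coordinate correspond to the classes under the first $r$ queries that the last query splits. All coordinates have the same expected number of edges. Taking $Y=S$ gives $(r+1)F_S(r)\leq3K_S(r+1)$.

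Now suppose that all distances in $Y$ exceed $t$. Weight each edge by the size of the smaller of its two classes. The orientation shows that the total weight is at most $3|Y|$. A class of size $k$ that the last query splits into sizes $k_1,k_2$ contributes $\min\{k_1,k_2\}\geq k_1k_2/k$, and $\EE[k_1k_2]\geq t\binom k2$. By symmetry,
\[
\frac t2\big(|Y|-K_Y(r)\big)\leq\frac{3|Y|}{r+1}.
\]
For $r=\lfloor24/t\rfloor$ this gives $K_Y(r)\geq3|Y|/4$, and hence $|Y|-1\leq2(K_Y(r)-1)$.

Let $c(t)$ be the number of components of the graph on $S$ that joins pairs at distance at most $t$. Then $\mst(S)=\int_0^D(c(t)-1)\,\mathrm dt$. The range $t<24/R$ contributes at most $24|S|/R$. For larger $t$, let $Y$ contain one point of each component. Then $r=\lfloor24/t\rfloor\leq R$, and
\[
c(t)-1\leq2(K_S(r)-1)=2\sum_{u<r}F_S(u).
\]
The term $F_S(u)$ occurs only for $t\leq\min\{D,24/(u+1)\}$. Integrating gives the claim.\qed

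\end{document}
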